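# Rank estimators of copula-induced concordance measures: sharp worst-case bias, missing limit laws and the impact on testing PMI

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuchs and Tschimpke estimate the measures of concordance $\kappa_A$ induced by invariant copulas $A$ from ranks, and use these estimators to test whether a copula $C$ is positive measure inducing (PMI). Their limit theorems assume that $C$ has continuous partial derivatives. We determine how far these results extend.

For every pair $(A,C)$, the estimation error is asymptotically a linear term plus an even functional of the marginal empirical processes. The central limit theorem, with the variance of the linear term, holds if and only if some regular estimator of $\kappa_A$ exists at $C$. The largest bias over all pairs is $(1+o(1))\sqrt{2\pi/n}$. For one explicit pair, with $C$ PMI, the rescaled bias accumulates at every point of $[-\sqrt{2\pi},\sqrt{2\pi}]$, and no affine normalization of the estimator has a non-degenerate limit law. Finally, for a PMI copula supported on four line segments and a suitable $A$, the test comparing $\kappa_A$ with Spearman's rho rejects with asymptotic probability arbitrarily close to one.

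*Keywords:* Bias; Copula; Measures of concordance; Rank statistic; Regular estimator; Test

## 1 Introduction

Spearman's rho and Gini's gamma belong to a family of measures of concordance $\kappa_A$, indexed by the copulas $A$ that are invariant under the symmetries of the square [5]. Fuchs and Tschimpke [8] showed that the dependence property PMI orders suitable multiples of these measures. They proved asymptotic normality of rank estimators $\kappa_{A,n}$ (see also [7]) and turned their inequalities into tests.

The inequalities hold for all PMI copulas $C$, but the limit theorems require the condition of Segers [15]: the $j$-th partial derivative of $C$ exists and is continuous wherever $0<x_j<1$. By [8, Remark 5], which builds on [10], continuity on an open set of full $\mu_A$-measure suffices. Even this excludes simple PMI models, such as Fréchet copulas when Gini's gamma is used.

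Asymptotic normality of bivariate rank statistics has a long history; see [4, 14]. The general results in [13, 18] require either a smooth copula $C$ or a continuously differentiable score function, which here is $A$. Bücher, Segers and Volgushev [3] obtain $L^p$-convergence of the empirical copula process when the partial derivatives are continuous Lebesgue-almost everywhere. Their Example 4.2 shows that, for mixtures of independence and comonotonicity, the process has non-Gaussian limits on the diagonal. To our knowledge, the case where both $A$ and $C$ are arbitrary has not been treated. In that case the functional need not even have directional derivatives.

In Section 2 we show that the *odd* part of its difference quotients converges nevertheless, and that the limit is linear. This identifies all subsequential limit laws of $\kappa_{A,n}$ (Theorem 1). It also gives a lower bound for all estimators (Theorem 2). Whenever the central limit theorem of [8] fails, no estimator is regular, and none has local mean squared error $O(1/n)$ and local bias $o(n^{-1/2})$.

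Section 3 gives the exact size of the worst failure:

$$
\lim_{n\to\infty}\ \sup_{A,C}\ \sqrt n\,\big|\mathbb E\,\kappa_{A,n}-\kappa_A(C)\big|=\sqrt{2\pi}. \tag{1.1}
$$

We construct a single pair, with $C$ PMI, that attains this constant with both signs along subsequences. Along a third subsequence the same pair obeys the central limit theorem. In Section 4 we show that the asymptotic size of the tests in [8], taken over all PMI copulas, can be arbitrarily close to one.

These examples do not contradict [8], since they lie outside its smoothness assumption. The Appendix contains all proofs.

We write $\mathbb I=[0,1]$ and $|z|=|z_1|+|z_2|$ for $z\in\mathbb R^2$. Copulas are extended to $\mathbb R^2$ as distribution functions, and are $1$-Lipschitz for this norm. The measure and the Markov kernel of $C$ are $\mu_C$ and $K_C$. As usual, $M$, $W$ and $\Pi$ are the upper and lower Fréchet–Hoeffding bounds and the independence copula.

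If $X=(X_1,X_2)\sim\mu_C$, then $\pi(C)$, $\nu_1(C)$, $\nu_2(C)$ and $\nu(C)$ are the copulas of $(X_2,X_1)$, $(1-X_1,X_2)$, $(X_1,1-X_2)$ and $(1-X_1,1-X_2)$. A copula is *invariant* if these maps fix it. It is *PMI* if
$$E_C=C-\nu_1(C)-\nu_2(C)+\nu(C)$$
induces a non-negative measure on $(0,\frac12)^2$. For invariant $A$ put

$$
\kappa_A(C)=\alpha(A)\Big(\int A\,d\mu_C-\tfrac14\Big),\qquad
\frac1{\alpha(A)}=\int_0^1A(u,u)\,du-\tfrac14=2\int_0^{1/2}A(u,u)\,du .
$$

Invariance gives $A(u,\frac12)=A(\frac12,u)=u/2$. Hence $(u-\frac14)^+\le A(u,u)\le u/2$ for $u\le\frac12$, and $8\le\alpha(A)\le16$. Spearman's rho is $\kappa_\Pi$, and Gini's gamma is $\kappa_{M_\Gamma}$ with $M_\Gamma=(M+W)/2$. We write $A\preceq B$ if $A\le B$ on $[0,\frac12]^2$.

## 2 Estimation for arbitrary copulas

Consider an i.i.d. sample of size $n$ with continuous margins, copula $C$ and rank vectors $R_1,\dots,R_n$. The first estimator of [8] is

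$$
\kappa_{A,n}=\frac{\frac1n\sum_iA\big(\frac{R_i}{n+1}\big)-\frac14}{\frac1n\sum_iA\big(\frac i{n+1},\frac i{n+1}\big)-\frac14}.
$$

The second, the checkerboard estimator, replaces each value of $A$ by its mean over the corresponding grid square of side $1/n$. Everything below holds for both. As only ranks enter, we take the sample to be $X^1,\dots,X^n\sim\mu_C$, and write $\mathbb G_nf=n^{-1/2}\sum_i\big(f(X^i)-\int f\,d\mu_C\big)$.

### 2.1 The possible limit laws

Let $\mathcal B=L^1(\mathbb I)\times L^1(\mathbb I)$, with norm $\|b\|=\int_0^1(|b_1|+|b_2|)$. For $b\in\mathcal B$ write $b(x)=(b_1(x_1),b_2(x_2))$. The marginal empirical processes $\beta_{n,j}(u)=\mathbb G_n\mathbf 1\{x_j\le u\}$ form a random element $\beta_n$ of $\mathcal B$.

**Definition 1 (Linear and even part).** Let $A$ be invariant and $C$ any copula. Put

$$
\omega_1(x)=K_A(x_1,\{x_2\}),\qquad \dot A_1(x)=K_A(x_1,[0,x_2))+\tfrac12\omega_1(x),
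$$

and define $\omega_2$ and $\dot A_2$ by interchanging $x_1$ and $x_2$. Set

$$
\psi_A(x)=A(x)+\sum_{j=1}^2\int\dot A_j(y)\,\mathbf 1\{x_j\le y_j\}\,d\mu_C(y),\qquad
\sigma_A^2=\alpha(A)^2\operatorname{Var}\psi_A(X).
$$

For $t>0$ set

$$
\Delta_tA(x,z)=\frac{A(x+tz)+A(x-tz)-2A(x)}{2t},\qquad
N_t(b)=\int\Delta_tA(x,b(x))\,d\mu_C(x).
$$

Finally, $\mathcal N$ is the set of pointwise limits on $\mathcal B$ of sequences $N_{t_k}$ with $t_k\to0$.

Let $(Z,\beta)$ be the centered Gaussian limit of $(\alpha(A)\mathbb G_n\psi_A,\beta_n)$. Thus $Z$ has variance $\sigma_A^2$, which may be zero, and $\beta_1,\beta_2$ are Brownian bridges.

**Theorem 1 (Expansion without smoothness).** *For every invariant $A$ and every copula $C$,*

$$
\sqrt n\,(\kappa_{A,n}-\kappa_A(C))=\alpha(A)\big(\mathbb G_n\psi_A+N_{1/\sqrt n}(\beta_n)\big)+o_{L^2}(1). \tag{2.1}
$$

*The subsequential limit laws of (2.1) are exactly the laws of $Z+\alpha(A)N(\beta)$ with $N\in\mathcal N$. The two summands are uncorrelated, and first and second moments converge along the subsequence. Every $N\in\mathcal N$ is even and satisfies*

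$$
|N(b)|\le\frac12\sum_{j=1}^2\int\omega_j(x)\,|b_j(x_j)|\,d\mu_C(x). \tag{2.2}
$$

So a nonlinear term can only come from atoms shared by the conditional distributions of $A$ and $C$.

**Corollary 1 (No common atoms).** *If $\omega_1=\omega_2=0$ holds $\mu_C$-almost everywhere, then (2.1) converges weakly to $Z$. This is the case if*

1. *$\mu_A$ or $\mu_C$ is absolutely continuous, or*
2. *$\mu_A$ and $\mu_C$ are mutually singular, or*
3. *$C$ has continuous partial derivatives on an open set of full $\mu_A$-measure.*

By case 3, our $\sigma_A^2$ equals the variance in [8, Theorem 2] whenever that theorem applies.

### 2.2 A lower bound for all estimators

Let $\mathcal G$ be the set of bounded Borel functions $g$ with $\int g\,d\mu_C=0$. For $g\in\mathcal G$ put

$$
P_{n,g}=(1+g/\sqrt n)\,\mu_C,\qquad b^g_j(u)=\int g(x)\mathbf 1\{x_j\le u\}\,d\mu_C(x).
$$

For large $n$, $P_{n,g}$ is a probability measure with continuous margins. We write $\kappa_A(P_{n,g})$ for the value of $\kappa_A$ at its copula.

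Let $T_n$ be any sequence of estimators, not necessarily based on ranks. Consider the error $\sqrt n(T_n-\kappa_A(P_{n,g}))$ for a sample of size $n$ from $P_{n,g}$. The sequence is *regular at $C$* if this error has the same weak limit for all $g\in\mathcal G$. We call it *locally unbiased with bounded risk at $C$* if, for each $g\in\mathcal G$, the mean of the error tends to zero and its second moment stays bounded.

**Theorem 2 (Exact range of the central limit theorem).** *For every invariant $A$ and every copula $C$,*
$$\liminf_{n\to\infty} n\,\mathbb E(\kappa_{A,n}-\kappa_A(C))^2\ge\sigma_A^2 ,$$
*and the following are equivalent.*

(a) *$\sqrt n(\kappa_{A,n}-\kappa_A(C))$ is asymptotically normal with mean $0$ and variance $\sigma_A^2$.*

(b) *$n\,\mathbb E(\kappa_{A,n}-\kappa_A(C))^2\to\sigma_A^2$.*

(c) *$N_t(b^g)\to0$ as $t\to0$, for every $g\in\mathcal G$.*

(d) *Some estimator sequence is regular at $C$.*

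(e) *Some estimator sequence is locally unbiased with bounded risk at $C$.*

*If these conditions hold, then $\kappa_{A,n}$ itself has the properties in (d) and (e).*

The principle that regularity or local unbiasedness forces differentiability is due to van der Vaart [16] and Hirano and Porter [11]. We adapt their arguments to a functional that may have no directional derivatives. The link with the plug-in estimator comes from Theorem 1.

## 3 The worst-case bias and a PMI copula without limit law

**Theorem 3 (Sharp bias).** *Identity (1.1) holds, the supremum being taken over all invariant $A$ and all copulas $C$. It also holds if $C$ is restricted to PMI copulas with polynomial density.*

The extremal pairs are built from the shuffle that swaps two digits, which is the classical approximation of independence by complete dependence [12]. We nest such shuffles, in the manner of the fractal copulas of [6], with varying bases and alternating orientation.

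**Example 1 (Digit-swapping copulas).** Fix an even integer $r\ge2$ and integers $m_1,m_2,\ldots\ge2$. Expand $s\in\mathbb I$ in the mixed base $(r,m_1,m_1,m_2,m_2,\dots)$, with digits $(e,i_1,j_1,i_2,j_2,\dots)$. Let $f(s)$ have the digits $(r-1-e,i_1',j_1',i_2',j_2',\dots)$, where

$$
(i_k',j_k')=\begin{cases}(j_k,\ i_k),&k\text{ odd},\\ (m_k-1-j_k,\ m_k-1-i_k),&k\text{ even}.\end{cases}
$$

Up to null sets, $f$ is an involution that preserves Lebesgue measure. Let $U$ be uniform on $\mathbb I$, and let $S$ be the copula of $Y=(U,f(U))$. Let $C$ be the copula of the vector that equals $Y/2$ or $(1,1)-Y/2$ according to an independent fair coin. Put

$$A=\tfrac12\big(C+\nu_1(C)\big).$$

Since $\pi(C)=\nu(C)=C$, the copula $A$ is invariant. Since $E_C=2C$ on $[0,\frac12]^2$, the copula $C$ is PMI. We write $\ell_k=(r\,m_1^2\cdots m_{k-1}^2)^{-1}$.

**Theorem 4 (No limit law).** *Take $m_k=k+1$ in Example 1. Then $\alpha(A)=16$ and $0<\sigma_A\le1/r$, and $\sqrt n(\kappa_{A,n}-\kappa_A(C))$ converges weakly to*

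$$
\begin{cases}
Z&\text{along } n=m_k/\ell_k^2,\\
Z-4\|\beta\|&\text{along } n=m_k^3/\ell_k^2,\ k\text{ odd},\\
Z+4\|\beta\|&\text{along } n=m_k^3/\ell_k^2,\ k\text{ even}.
\end{cases}
$$

*The accumulation points of $\sqrt n(\mathbb E\kappa_{A,n}-\kappa_A(C))$ form the interval $[-\sqrt{2\pi},\sqrt{2\pi}]$. There are no constants $a_n>0$ and $c_n$ for which $a_n(\kappa_{A,n}-c_n)$ has a non-degenerate weak limit.*

**Remark 1.** The interval $\kappa_{A,n}\pm1.96\,\sigma_A/\sqrt n$ has its nominal asymptotic coverage along the first sequence. Along the other two, its asymptotic coverage is at most $\mathbb P(4\int_0^1|\beta_1|\le1.96\,\sigma_A+|Z|)$. This bound tends to zero as $r\to\infty$.

## 4 Asymptotic testing

Let $A\preceq B$ be invariant. Every PMI copula satisfies $\alpha(B)\kappa_A(C)\le\alpha(A)\kappa_B(C)$ by [8, Theorem 1]. The corresponding test at level $a\in(0,\frac12)$ rejects if

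$$
Q_n:=\sqrt n\,\big(\alpha(B)\kappa_{A,n}-\alpha(A)\kappa_{B,n}\big)>c_a\,\sigma_n. \tag{4.1}
$$

Here $c_a$ is the standard normal $(1-a)$-quantile, and $\sigma_n^2$ estimates
$$\sigma_{A,B}^2=\alpha(A)^2\alpha(B)^2\operatorname{Var}(\psi_A-\psi_B)(X).$$

Suppose that Corollary 1 applies to $(A,C)$ and $(B,C)$, and that $\sigma_n\to\sigma_{A,B}>0$ in probability. Then (2.1) shows that the test keeps its asymptotic level at $C$.

In [8] the variance is estimated by a multiplier bootstrap; see also [2]. We consider this method in the following form. Let $C_n$ be the empirical distribution function of the points $R_i/(n+1)$. Let $\zeta_i$ be i.i.d. with mean $0$ and variance $1$, independent of the sample. Let $\hat c_1,\hat c_2$ be any estimates of the partial derivatives of $C$ with $|\hat c_j|\le2$. Put

$$
\mathbb B^*(x)=\frac1{\sqrt n}\sum_i\zeta_i\Big(\mathbf 1\big\{\tfrac{R_i}{n+1}\le x\big\}-C_n(x)\Big),
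$$
$$
\mathbb C^*(x)=\mathbb B^*(x)-\hat c_1(x)\mathbb B^*(x_1,1)-\hat c_2(x)\mathbb B^*(1,x_2).
$$

The *multiplier variance* is the conditional variance of $\alpha(A)\alpha(B)\int\mathbb C^*\,d(\mu_A-\mu_B)$ given the sample.

**Theorem 5 (Size arbitrarily close to one).** *Let $\Theta$ be the copula of $(U,2\min\{U,1-U\})$ with $U$ uniform, and let $C=(\Theta+\pi(\Theta))/2$. Then $C$ is PMI. For all $a\in(0,\frac12)$ and $\varepsilon>0$ there is an invariant $A\preceq\Pi$ with the following properties, where $B=\Pi$.*

*The statistic $Q_n$ has a weak limit $Q$ with $0<\sigma_{A,\Pi}^2\le\operatorname{Var}Q$. Moreover,*
$$\liminf_{n\to\infty}\mathbb P(Q_n>c_a\sigma_n)\ge1-\varepsilon$$
*in each of the following cases:*

1. *$\sigma_n^2$ converges in probability to a constant in $(0,\operatorname{Var}Q]$;*
2. *$\sigma_n^2$ is the multiplier variance.*

Thus even the true asymptotic variance does not repair the test.

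**Remark 2.** If $\sigma_n$ is a function of the ranks, then for each $n$ the rejection probability is continuous in $C$. The Bernstein approximations of the copula in Theorem 5 are PMI, because Bernstein approximation commutes with reflections and $E_C=0$. So the same lower bound holds for the supremum of the rejection probability over PMI copulas with polynomial density.

The copula $A$ in Theorem 5 is built for the purpose. A weaker failure occurs for the test that compares Spearman's rho with Gini's gamma.

**Example 2 (Fréchet copulas).** Let $C=\theta M+(1-2\theta)\Pi+\theta W$ with $0<\theta\le\frac12$. This copula is invariant, hence PMI. No estimator of Gini's gamma is regular at $C$. If $A=\Pi$, $B=M_\Gamma$ and $\sigma_n\to\sigma_{A,B}$ in probability, then the rejection probability of (4.1) converges to a number strictly larger than $a$.

## 5 Appendix

The letter $c$ denotes positive absolute constants, which may change from line to line.

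### 5.1 Proofs of Section 2

Define

$$
\Phi_t(x,z)=\frac{A(x+tz)-A(x)}t,\qquad \Lambda_t(b)=\int\Phi_t(x,b(x))\,d\mu_C(x),
$$
$$
L(b)=\sum_j\int\dot A_j(x)\,b_j(x_j)\,d\mu_C(x).
$$

Then $N_t$ is the even part of $\Lambda_t$. Since $\mu_C$ has uniform margins, $\Lambda_t$, $N_t$ and $L$ are well defined and $1$-Lipschitz on $\mathcal B$, and they vanish at $0$. From $|t\Lambda_t(b)-s\Lambda_s(b)|\le|t-s|\,\|b\|$ and the definition of $N_t$ we get

$$
|N_t(b)-N_s(b)|\le2\,|1-s/t|\,\|b\|,\qquad N_{kt}(b)=N_t(kb)/k\quad(k>0). \tag{5.1}
$$

The weak convergence to $(Z,\beta)$ follows from the central limit theorem in $\mathbb R\times L^2(\mathbb I)^2$. The fourth moments of $\|\beta_n\|$, $\mathbb G_nA$ and $\mathbb G_n\psi_A$ are bounded by an absolute constant. This gives the uniform integrability used below.

**Lemma 1.** *For $n\ge64$ and $t=n^{-1/2}$,*
$$\sqrt n(\kappa_{A,n}-\kappa_A(C))=\alpha(A)\big(\mathbb G_nA+\Lambda_t(\beta_n)\big)+r_n,\qquad \mathbb Er_n^2\le c/n .$$

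*Proof.* For either estimator, the numerator is within $2/n$ of $\frac1n\sum_iA(R_i/n)-\frac14$, and the denominator is within $2/n$ of $1/\alpha(A)\ge1/16$. Since $R_i/n=X^i+t\beta_n(X^i)$,

$$
\sqrt n\Big(\frac1n\sum_iA(R_i/n)-\int A\,d\mu_C\Big)=\mathbb G_nA+\Lambda_t(\beta_n)+\frac1n\sum_i\xi_i(\beta_n),
$$

where $\xi_i(b)=\Phi_t(X^i,b(X^i))-\Lambda_t(b)$.

We bound the last sum by a standard leave-one-out argument. Let $\beta^i$ and $\beta^{ij}$ be $\beta_n$ with the indicated summands deleted. Deleting one summand changes $\xi_i$ by at most $4t$. Both $\xi_i(\beta^i)$ and $\xi_i(\beta^{ij})$ have conditional mean zero given all observations other than $X^i$. Hence, for $i\ne j$,

$$
\mathbb E\,\xi_i(\beta^i)\xi_j(\beta^j)=\mathbb E\big(\xi_i(\beta^i)-\xi_i(\beta^{ij})\big)\big(\xi_j(\beta^j)-\xi_j(\beta^{ij})\big)\le16t^2 .
$$

Also $\mathbb E\,\xi_i(\beta^i)^2\le\mathbb E|\beta^i(X^i)|^2\le1$. So the $L^2$-norm of $\frac1n\sum_i\xi_i(\beta_n)$ is at most $(4+\sqrt{17})t$. ∎

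**Lemma 2.** *For $\mu_C$-almost every $x$ and all $z\in\mathbb R^2$,*
$$\limsup_{t\to0}\Big|\Phi_t(x,z)-\sum_j\dot A_j(x)z_j\Big|\le\frac12\sum_j\omega_j(x)|z_j| .$$
*Moreover, $\omega_1=\omega_2=0$ almost everywhere for the part of $\mu_C$ that is singular to $\mu_A$.*

*Proof.* Let $x_1,x_2\in(0,1)$ be Lebesgue points of $s\mapsto K_A(s,[0,q])$ for every rational $q\in\mathbb I$. This holds for $\mu_C$-almost every $x$. We have

$$
A(x+tz)-A(x_1,x_2+tz_2)=\int_{x_1}^{x_1+tz_1}K_A(s,[0,x_2+tz_2])\,ds .
$$

For rationals $q<x_2<q'$ and small $t$, the integrand lies between $K_A(s,[0,q])$ and $K_A(s,[0,q'])$. So every accumulation point of its mean value lies between $K_A(x_1,[0,x_2))$ and $K_A(x_1,[0,x_2])$, that is, within $\omega_1(x)/2$ of $\dot A_1(x)$. As $A$ is symmetric, the same argument applies to $A(x_1,x_2+tz_2)-A(x)$.

Now let $F$ be a Borel $\mu_A$-null set carrying the singular part. For almost every $u$, the section of $F$ at $u$ is $K_A(u,\cdot)$-null and so contains no atom. Hence $\omega_1=0$ holds $\mu_C$-almost everywhere on $F$, and likewise $\omega_2=0$. ∎

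The next lemma is the main step. On the common part of $\mu_A$ and $\mu_C$ the quotients $\Phi_t$ need not converge. There we use instead that the two points being compared can be interchanged.

**Lemma 3.** *For every $b\in\mathcal B$, $\ \Lambda_t(b)-N_t(b)\to L(b)$ as $t\to0$.*

*Proof.* By the Lipschitz property we may assume that $b$ takes finitely many values. Fix $z$ and put $O_t(x)=(A(x+tz)-A(x-tz))/(2t)$. It suffices to prove

$$
\int O_t\,d\mu\to\int(\dot A_1z_1+\dot A_2z_2)\,d\mu \tag{5.2}
$$

for every restriction $\mu$ of $\mu_C$ to a Borel set. Write $\mu=g\mu_A+\mu_s$ with $\mu_s\perp\mu_A$. For $\mu_s$, (5.2) follows from Lemma 2 and dominated convergence. For $g\mu_A$ we may assume that $g$ is continuous, because $|O_t|\le|z|$.

Put $H_j^\pm=\mathbf 1\{y_j-x_j\le\pm tz_j\}$. Then $2t\,O_t(x)$ is the integral with respect to $d\mu_A(y)$ of

$$
H_1^+H_2^+-H_1^-H_2^-=(H_1^+-H_1^-)\frac{H_2^++H_2^-}2+(H_2^+-H_2^-)\frac{H_1^++H_1^-}2 .
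$$

By symmetry it is enough to treat the first summand, and we may assume $z_1\neq0$. Lines parallel to the axes are $\mu_A$-null. So this summand contributes $z_1J_h(q_t)$ to $\int gO_t\,d\mu_A$, where $h=t|z_1|$,

$$
J_h(q)=\frac1{2h}\iint g(x)\,\mathbf 1\{|y_1-x_1|<h\}\,q(y_2-x_2)\,d\mu_A(y)\,d\mu_A(x),
$$

and $q_t(w)$ equals $1$, $\frac12$ or $0$ according as $w<-t|z_2|$, $|w|\le t|z_2|$ or $w>t|z_2|$.

Let $q^\delta$ equal $1$ on $(-\infty,-\delta]$, equal $0$ on $[\delta,\infty)$, and be linear in between. For $t|z_2|<\delta$, the function $q_t-q^\delta$ is odd, bounded by $1$ and zero outside $[-\delta,\delta]$. Interchanging $x$ and $y$, we may therefore replace $g(x)$ by $(g(x)-g(y))/2$ in $J_h(q_t-q^\delta)$. A vertical strip of width $2h$ has mass at most $2h$, so

$$
|J_h(q_t)-J_h(q^\delta)|\le\sup_{|x-y|\le h+\delta}|g(x)-g(y)| .
$$

Since $q^\delta$ is Lipschitz, almost every $x_1$ is a Lebesgue point of $s\mapsto\int q^\delta(w-x_2)K_A(s,dw)$ for all $x_2$ simultaneously. Thus

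$$
\lim_{h\to0}J_h(q^\delta)=\int g(x)\int q^\delta(w-x_2)\,K_A(x_1,dw)\,d\mu_A(x).
$$

As $\delta\to0$, the inner integral tends to $\dot A_1(x)$, because $q^\delta(0)=\frac12$. Hence $J_h(q_t)\to\int g\dot A_1\,d\mu_A$, which proves (5.2). ∎

**Proof of Theorem 1.** By equicontinuity, the convergence in Lemma 3 is uniform on compact subsets of $\mathcal B$. Tightness and uniform integrability give $\Lambda_t(\beta_n)-N_t(\beta_n)-L(\beta_n)\to0$ in $L^2$ for $t=n^{-1/2}$. Since $\mathbb G_nA+L(\beta_n)=\mathbb G_n\psi_A$, Lemma 1 yields (2.1).

As $\mathcal B$ is separable, every sequence $N_{t_k}$ has a subsequence that converges uniformly on compact sets. By (5.1), every $N\in\mathcal N$ is a limit along some sequence $t_k=n_k^{-1/2}$ with integers $n_k\to\infty$. The description of the limit laws follows, and uniform integrability gives the convergence of moments.

Each $N$ is even, and $(Z,\beta)$ has the same law as $(-Z,-\beta)$. Hence $\mathbb E\,ZN(\beta)=0$. Finally, (2.2) follows from Lemma 2 and Fatou's lemma. ∎

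**Proof of Corollary 1.** The first claim follows from (2.2). The condition $\omega_1=0$ $\mu_C$-almost everywhere says that $K_A(u,\cdot)$ and $K_C(u,\cdot)$ have no common atom for almost every $u$. In case 1, one of the two kernels is atomless. Case 2 is contained in Lemma 2. In case 3, for almost every $u$, the measure $K_A(u,\cdot)$ is concentrated on the section of the open set, where $K_C(u,\cdot)$ has no atoms. The same arguments apply to $\omega_2$. ∎

**Proof of Theorem 2.** By Theorem 1, the accumulation points of the normalized mean squared error are the numbers
$$\sigma_A^2+\alpha(A)^2\,\mathbb EN(\beta)^2,\qquad N\in\mathcal N .$$
This proves the inequality. It also shows that (a) and (b) are each equivalent to $N(\beta)=0$ almost surely for all $N\in\mathcal N$.

*Equivalence with (c).* The support of a centered Gaussian measure on a separable Banach space is a closed linear subspace [1, Theorem 3.6.1]. For $l\in\mathcal B^*=L^\infty(\mathbb I)^2$ put $f_l(x)=\sum_j\int_{x_j}^1l_j$. Then $\operatorname{Var}l(\beta)=\operatorname{Var}f_l(X)$ and $l(b^g)=\int f_lg\,d\mu_C$. So $l$ vanishes on the support of $\beta$ if and only if it vanishes on all $b^g$. By the Hahn–Banach theorem, the support is the closure of $\{b^g:g\in\mathcal G\}$. Since each $N$ is continuous, (a), (b) and (c) are equivalent.

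*Local alternatives.* With $t=n^{-1/2}$, the marginal distribution functions of $P_{n,g}$ are $u+tb_j^g(u)$. Therefore
$$\kappa_A(P_{n,g})=\alpha(A)\Big(\int A(x+tb^g(x))\,(1+tg(x))\,d\mu_C(x)-\tfrac14\Big).$$
Lemma 3 and Fubini's theorem give

$$
\sqrt n\big(\kappa_A(P_{n,g})-\kappa_A(C)\big)=\alpha(A)\Big(\int\psi_Ag\,d\mu_C+N_t(b^g)\Big)+o(1). \tag{5.3}
$$

Put $\tau^2=\int g^2d\mu_C$. For real $s$, the log-likelihood ratio of the sample under $P_{n,sg}$ is $s\,\mathbb G_ng-s^2\tau^2/2+o_P(1)$. We use Le Cam's third lemma [17, Theorem 6.6] in the following form. If $(S_n,\mathbb G_ng)$ converges weakly to $(S_\infty,G)$ under $\mu_C$, then under $P_{n,sg}$ the law of $S_n$ converges to

$$
F\mapsto\mathbb E\big[\mathbf 1_F(S_\infty)\,e^{sG-s^2\tau^2/2}\big]. \tag{5.4}
$$

*(c) implies (d) and (e).* Under (c), the terms $N_t$ in (2.1) and (5.3) are negligible. By (5.4), $\kappa_{A,n}$ is regular with limit $Z$. By Lemma 1, its normalized mean squared error is bounded over all copulas. So the means of the errors tend to zero as well.

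*Preparation for the converses.* Let $T_n$ be as in (d) or (e), and put $S_n=\sqrt n(T_n-\kappa_A(C))$. Fix $g$ with $\tau>0$ and fix $N\in\mathcal N$. Choose a subsequence along which $N_{1/\sqrt n}\to N$ and $(S_n,\mathbb G_ng)$ converges weakly to some $(S_\infty,G)$ under $\mu_C$. Along it, (5.3) with $sg$ in place of $g$ converges to

$$
d(s)=\alpha(A)\Big(s\int\psi_Ag\,d\mu_C+N(sb^g)\Big).
$$

It suffices to show that $d$ is linear. Since $N$ is even, this forces $N(b^g)=0$.

*(d) implies (c).* By regularity, (5.4) is the law of $S_\infty+d(s)$. Choose $\xi\ne0$ with $\mathbb Ee^{i\xi S_\infty}\ne0$. For real $s$,

$$
e^{i\xi d(s)}=H(s):=\mathbb E\big[e^{i\xi S_\infty+sG-s^2\tau^2/2}\big]\big/\,\mathbb Ee^{i\xi S_\infty}.
$$

The function $H$ is entire, and $|H(s)|\le K\exp(\tau^2(\operatorname{Im}s)^2/2)$ for some $K$. The identity $H(s)\overline{H(\bar s)}=1$ extends from $\mathbb R$ to the complex plane, so $H$ has no zeros. Hadamard's factorization theorem gives $H(s)=\exp(i(ps+qs^2))$ with $p,q$ real. As $H$ is bounded on the line $\operatorname{Im}s=1$, we have $q=0$. Since $d$ is continuous and $d(0)=0$, it is linear.

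*(e) implies (c).* Put $K=\limsup_n\mathbb ES_n^2$ under $\mu_C$. By (5.4) and uniform integrability, $d(s)=\mathbb E[S_\infty e^{sG-s^2\tau^2/2}]$. Expanding the exponential in Hermite polynomials gives

$$
d(s)=\sum_{j\ge1}d_js^j,\qquad|d_j|\le\tau^j\sqrt{K/j!}\,.
$$

This bound is the same for all $N\in\mathcal N$. By (5.1), $N(k\,\cdot)/k$ belongs to $\mathcal N$ for every $k>0$, and the corresponding function is $d(ks)/k$. So $k^{j-1}d_j$ is bounded in $k$, and $d_j=0$ for $j\ge2$. ∎

### 5.2 Proofs of Section 3

**Lemma 4.** *In Example 1, fix $k$ and write $\ell=\ell_k$, $m=m_k$. For all $t>0$ and $z\in\mathbb R^2$,*

$$
\int\Big|\Delta_tA(x,z)-\frac{(-1)^k}4|z|\Big|\,d\mu_C(x)\le c\Big(|z|^2\frac{tm}\ell+\frac\ell{tm^2}\Big), \tag{5.5}
$$

$$
\int|\Delta_tA(x,z)|\,d\mu_C(x)\le c\Big(|z|^2\frac t\ell+\frac\ell{tm}\Big). \tag{5.6}
$$

*Proof.* We have $A(x)=S(2x)/4$ on $[0,\frac12]^2$, and $A(x)=x_1+x_2-1+A((1,1)-x)$ on $\mathbb I^2$. So, outside a set of $\mu_C$-measure at most $ct|z|$,
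$$\Delta_tA(x,z)=\tfrac12\Delta_{2t}S(y,z),$$
where $y=2x$ or $y=(2,2)-2x$ has law $\mu_S$. All integrands are bounded by $2|z|$. It therefore suffices to prove the two bounds for $S$ and $\mu_S$, with $(-1)^k/2$ in place of $(-1)^k/4$.

For (5.5), discard the points $y=(u,v)$ for which $u$ or $v$ is within $t|z|$ of a multiple of $\ell/m$. They have measure at most $4t|z|m/\ell$. At almost every remaining point we have $v=f(u)$, $u=f(v)$ and

$$
S(y+tz)-S(y)=\int_u^{u+tz_1}\mathbf 1\{f(s)\le v+tz_2\}\,ds+\int_v^{v+tz_2}\mathbf 1\{f(s)\le u\}\,ds .
$$

In the first integral, $s$ and $u$ have the same digits up to and including $i_k$. Thus $f(s)$, $v$ and $v+tz_2$ have the same digits before level $k$. Also, $v$ and $v+tz_2$ have the same first digit of level $k$.

Outside an interval of length $\ell/m^2$ we have $j_k(s)\ne j_k(u)$, and these two digits decide the comparison. There the integrand equals $\mathbf 1\{s<u\}$ for odd $k$ and $\mathbf 1\{s>u\}$ for even $k$. The second integral is treated in the same way. Hence

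$$
\Big|S(y+tz)-S(y)-\frac t2\big(z_1+z_2+(-1)^k|z|\big)\Big|\le\frac{2\ell}{m^2}.
$$

Adding the estimates for $z$ and $-z$ proves (5.5).

For (5.6), consider the square of side $\ell$ that contains $y$ and is determined by the digits before level $k$. It carries all the mass of its horizontal and vertical strips. If $y^0$ is its lower left corner, then
$$S(y^0+\ell w)=S(y^0)+\ell S'(w),\qquad w\in\mathbb I^2,$$
where $S'$ is the copula defined by the levels from $k$ onwards. This copula gives mass $m^{-2}$ to each square of the $m\times m$ grid, so $|S'-\Pi|\le2/m$. If $y\pm tz$ both lie in the square, it follows that
$$|\Delta_tS(y,z)|\le t|z_1z_2|/\ell+4\ell/(tm).$$
The remaining points have measure at most $4t|z|/\ell$. ∎

In Example 1 we have $S(\frac12,\frac12)=0$, because $r$ is even. Hence $S(s,s)=(2s-1)^+$, so $A(u,u)=(u-\frac14)^+$ for $u\le\frac12$, and $\alpha(A)=16$. We also note that, for every copula,

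$$
\mathbb E\|\beta\|=2\sqrt{2/\pi}\int_0^1\sqrt{u(1-u)}\,du=\frac{\sqrt{2\pi}}4 . \tag{5.7}
$$

**Proof of Theorem 3.** Let $(A^{(n)},C^{(n)})$ be any sequence of pairs, with functionals $\Lambda_t^{(n)}$ and $N^{(n)}_t$, and let $t=n^{-1/2}$. By compactness of the set of copulas, it suffices to argue along subsequences on which $C^{(n)}$ converges to some $C$.

Under $C^{(n)}$ the sequence $\beta_n$ is tight, since the laws of its components do not depend on the copula. By Lindeberg's theorem, applied to $l(\beta_n)=\mathbb G_nf_l$, it converges weakly to the process $\beta$ belonging to $C$. Skorokhod's representation and uniform integrability give a coupling with $\mathbb E\|\beta_n-\beta\|\to0$. The maps $\Lambda_t^{(n)}$ are $1$-Lipschitz and $\beta$ is symmetric, so Lemma 1 yields

$$
\sqrt n\big(\mathbb E\kappa_{A^{(n)},n}-\kappa_{A^{(n)}}(C^{(n)})\big)=\alpha(A^{(n)})\,\mathbb EN_t^{(n)}(\beta)+o(1). \tag{5.8}
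$$

*Upper bound.* Let $A$ be invariant. Since $A(u,\frac12)=u/2$, the slopes of $A(\cdot,v)$ on $\mathbb I$ lie in $[0,\frac12]$ for $v\le\frac12$ and in $[\frac12,1]$ for $v\ge\frac12$. The same holds in the other variable. So on each of the four quarter squares, $A$ differs from a linear function by a $\frac14$-Lipschitz function.

Consequently $|\Delta_tA(x,z)|\le|z|/4$ whenever $x\pm tz$ lie in the same quarter square as $x$. For bounded $b$ and $z=b(x)$, the remaining points $x$ have measure at most $8t\|b\|_\infty$, where $\|b\|_\infty=\max_j\sup|b_j|$. Therefore, for all $A$ and $C$,

$$
|N_t(b)|\le\tfrac14\|b\|+16\,t\,\|b\|_\infty^2 .
$$

By $\alpha(A)\le16$ and (5.7), the absolute value of (5.8) is at most $\sqrt{2\pi}+o(1)$.

*Lower bound.* Take Example 1 with $r=2$ and all $m_k=\lceil n^{1/3}\rceil$. For $k=1$ and fixed $z$, the right side of (5.5) is $O(n^{-1/6})$. Hence $N^{(n)}_t(b)\to-\|b\|/4$ for all $b$ with finitely many values, and by the Lipschitz property for all $b\in\mathcal B$. By dominated convergence, (5.8) tends to $-\sqrt{2\pi}$.

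*Polynomial densities.* For fixed $n$, the law of the ranks is continuous in the copula, because ties have probability zero. So it suffices to approximate the copula $C$ of Example 1 by polynomial PMI copulas.

For even $m$, its Bernstein approximation has density $\sum_{i,j}p_{ij}e_i(u)e_j(v)$. Here $p_{ij}$ are the masses of the $m\times m$ grid squares, and $e_i$ is the Beta$(i,m+1-i)$ density. The density induced by the associated function $E$ is
$$\sum_{i,j}p_{ij}\big(e_i(u)-e_i(1-u)\big)\big(e_j(v)-e_j(1-v)\big).$$
For $u<\frac12$, the factor $e_i(u)-e_i(1-u)$ has the sign of $m+1-2i$. As $C$ has no mass in the two off-diagonal quarter squares, every summand is non-negative on $(0,\frac12)^2$. ∎

**Proof of Theorem 4.** For $n=m_k/\ell_k^2$ we have $t=\ell_km_k^{-1/2}$, and (5.6) gives $N_t\to0$. For $n=m_k^3/\ell_k^2$ we have $t=\ell_km_k^{-3/2}$, and (5.5) gives $N_t(b)-(-1)^k\|b\|/4\to0$. In both cases we first take $b$ with finitely many values and then use the Lipschitz property. Theorem 1 yields the three limits.

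We next compute $\sigma_A$. Almost everywhere for $\mu_C$, we have $\dot A_j=\frac14$ on the lower quarter square and $\dot A_j=\frac34$ on the upper one. With $y$ as in the proof of Lemma 4, it follows that

$$
16\,\psi_A(x)=\text{const}+2p(y),\qquad p(y)=2S(y)-y_1-y_2+1,
$$

with the same constant on both squares. Here $p(y)$ is the probability that a point drawn from $\mu_S$ is concordant with $y$. Points with different leading digits $e$ are discordant, so $0\le p\le1/r$ and $\sigma_A\le1/r$. Changing $(i_1,j_1)$ from $(0,1)$ to $(0,0)$, with all other digits fixed, increases $p$ by $1/(4r)$. So $\sigma_A>0$.

By (5.7), the rescaled bias accumulates at $\pm\sqrt{2\pi}$. By (5.8) and (5.1), its successive differences tend to zero. Together with Theorem 3, this identifies the set of accumulation points.

Finally, $Z+4\|\beta\|$ has variance $\sigma_A^2+16\operatorname{Var}\|\beta\|>\sigma_A^2$, while its lower tail is dominated by that of $Z$. It is therefore not normal, whereas $Z$ is normal and non-degenerate. By the convergence of types theorem, no affine normalization has a non-degenerate limit. ∎

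### 5.3 Proofs of Section 4

**Proof of Theorem 5.** The copula $\Theta$ is fixed by $\nu_1$, and $\pi(\Theta)$ is fixed by $\nu_2$. Hence $E_C=0$, so $C$ is PMI, and $\kappa_A(C)=0$ for every invariant $A$. The measure $\mu_C$ lives on the segments $\{(u,2u)\}$ and $\{(1-u,2u)\}$, $0\le u\le\frac12$, and on their transposes. Each segment carries the measure $du/2$.

We give $A$ kinks along these segments over many scales. Each scale adds a positive bias, while distant scales are almost uncorrelated.

*Step 1: the copula $A$.* Let $0<\eta\le p\le1/100$. Choose a smooth function $w$ supported in $[p/2,1/8]$ such that
$$0\le w(u)\le u^{-3/2},\qquad |w'(u)|\le cu^{-5/2},\qquad w(u)=u^{-3/2}\ \text{ on }[p,1/10].$$
Fix a smooth $\chi\ge0$ that is supported in $[-\frac18,\frac18]$ and equals $1$ near $0$. Put $\varphi(s)=(|s|+\eta)\chi(s/p)$ and

$$
D(u,v)=w(u)\varphi(v-2u)+w(v)\varphi(u-2v)\qquad\text{on }[0,\tfrac12]^2 .
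$$

Extend $D$ by $D(1-u,v)=D(u,1-v)=-D(u,v)$, and set $A=\Pi-\delta D$.

The mixed distributional derivative of $-w(u)\varphi(v-2u)$ is

$$
2w(u)\varphi''(v-2u)-w'(u)\varphi'(v-2u). \tag{5.9}
$$

This is a non-negative measure on the line $v=2u$ plus a bounded density. The other pieces of $\mu_A-\mu_\Pi$ arise from it by the symmetries of the square. So for small $\delta>0$, $A$ is an invariant copula, and $A\preceq\Pi$.

*Step 2: the limit.* The first summand of $D$ is supported in $\{u\le\frac18,\ \frac74u\le v\le\frac94u\}$. Hence the support of $\mu_C$ meets the eight pieces of the support of $D$ only along the central lines of four of them. The one-sided derivative of $D$ in direction $z$ is

$$
\begin{aligned}
&\eta w'(u)z_1+w(u)|z_2-2z_1|&&\text{at }(u,2u),\\
&\eta w'(u)z_1-w(u)|z_2+2z_1|&&\text{at }(1-u,2u),
\end{aligned}
$$

and the transposed points are analogous. For $\Pi$ we have $N_t\to0$. For $A$, dominated convergence gives $N_t(b)\to\delta\,(I(b_1,b_2)+I(b_2,b_1))$, where

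$$
I(b_1,b_2)=\frac12\int w(u)\big(|b_2(2u)+2b_1(1-u)|-|b_2(2u)-2b_1(u)|\big)\,du .
$$

By Lemma 3, the odd parts give $\psi_A-\psi_\Pi=-\delta\eta h$ almost everywhere for $\mu_C$, where

$$
h(x)=\frac{D(x)}\eta-\frac12\sum_j\big(w(x_j)-w(1-x_j)\big).
$$

On the support of $\mu_C$, the function $h$ does not depend on $\eta$ and is bounded by $2\max w$. It is not almost surely constant, because $h(u,2u)=(w(u)-w(2u))/2$ for $u\le\frac18$. We choose $\eta\le1/\max w$.

Put $K=12\,\alpha(A)\,\delta$. By (2.1), $Q_n$ converges weakly to

$$
Q=K\big(G+I(\beta_1,\beta_2)+I(\beta_2,\beta_1)\big).
$$

Here $G$ is centered normal with variance in $(0,4]$ and is uncorrelated with the other two terms. In particular, $0<\sigma_{A,\Pi}^2=K^2\operatorname{Var}G\le\operatorname{Var}Q$.

*Step 3: mean and variance.* For $u\le\frac18$ put $\xi_u^+=\beta_2(2u)+2\beta_1(1-u)$ and $\xi_u^-=\beta_2(2u)-2\beta_1(u)$. These Gaussian variables have the covariances of the centered variables

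$$
\mathbf 1\{X_2\le2u\}-2\cdot\mathbf 1\{X_1>1-u\}\qquad\text{and}\qquad\mathbf 1\{X_2\le2u\}-2\cdot\mathbf 1\{X_1\le u\}. \tag{5.10}
$$

We have $\mathbb P(X_1>1-u,X_2\le2u)=u/2$ and $C(u,2u)=3u/4$. So $\operatorname{Var}\xi_u^+=4u$ and $\operatorname{Var}\xi_u^-=3u$. Since $C$ is symmetric,

$$
\mathbb EQ=K\sqrt{2/\pi}\,(2-\sqrt3)\int w(u)\sqrt u\,du\ \ge\ cK\log(1/p). \tag{5.11}
$$

The variables in (5.10) are bounded by $2$ and have $L^1$-norm at most $4u$. Hence $|\operatorname{Cov}(\xi_u^\pm,\xi_v^\pm)|\le8\min\{u,v\}$. Gebelein's inequality [9] states that the correlation of functions of two jointly normal variables is at most the absolute correlation of the variables. So the same bound holds for $\operatorname{Cov}(|\xi_u^\pm|,|\xi_v^\pm|)$. Since

$$
\int_{p/2}^1\int_{p/2}^1(uv)^{-3/2}\min\{u,v\}\,du\,dv\le4\log(2/p), \tag{5.12}
$$

we obtain $\operatorname{Var}Q\le cK^2\log(1/p)$.

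*Step 4: the variance estimator.* We claim that in both cases

$$
\mathbb P\big(\sigma_n^2\le cK^2\log(1/p)\big)\to1. \tag{5.13}
$$

In case 1 this follows from Step 3. In case 2 we treat the three terms of $\mathbb C^*$ separately.

We have $\int\mathbf 1\{y\le x\}\,d(\mu_A-\mu_\Pi)(x)=-\delta D(y)$. So the conditional variance of $\int\mathbb B^*d(\mu_A-\mu_\Pi)$ is at most $\delta^2n^{-1}\sum_iD(R_i/(n+1))^2$. This converges in probability to $\delta^2\int D^2d\mu_C\le\delta^2$.

Next write $\tilde u=\min\{u,1-u\}$. Since $\eta\le p$, the measure $\varphi''$ has total variation at most $c$, and $\int|\varphi'|\le cp$. By (5.9), both margins of $|\mu_A-\mu_\Pi|$ therefore have densities bounded by $c\,\delta\,\tilde u^{-3/2}\mathbf 1\{\tilde u\ge p/2\}$.

The conditional covariance of $\mathbb B^*(u,1)$ and $\mathbb B^*(v,1)$ lies between $0$ and $\min\{\tilde u,\tilde v\}+1/n$, and likewise in the second coordinate. By $|\hat c_j|\le2$ and (5.12), each of the other two terms has conditional variance at most $c\,\delta^2\log(1/p)+O(1/n)$. This proves (5.13).

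By (5.13) and the portmanteau theorem,
$$\liminf_n\mathbb P(Q_n>c_a\sigma_n)\ge\mathbb P\big(Q>c\,c_aK\sqrt{\log(1/p)}\big).$$
By (5.11), the variance bound and Chebyshev's inequality, the right side tends to $1$ as $p\to0$. ∎

**Proof of Example 2.** For $M_\Gamma$, the directional derivatives of $M$ and $W$ give $N_t\to N$, where

$$
N(b)=\frac\theta4\int_0^1\big(|b_1(u)+b_2(1-u)|-|b_1(u)-b_2(u)|\big)\,du .
$$

Take $g(x)=\operatorname{sign}(\frac12-x_1)\mathbf 1\{x_1=x_2\}$. Then $b_1^g(u)=b_2^g(u)=\theta\min\{u,1-u\}$, and $N(b^g)=\theta^2/8>0$. By Theorem 2 and its proof, no regular estimator exists, and $N(\beta)$ is not almost surely zero. Reflecting the second coordinate preserves $C$ and changes the sign of $N(\beta)$, so $N(\beta)$ is symmetric.

For an invariant copula $A$ we have $\dot A_1(u,v)+\dot A_1(u,1-v)=1$ for almost every $u$ and all $v$, and similarly for $\dot A_2$. Since $C$ is invariant too, $\psi_\Pi-\psi_{M_\Gamma}=\Pi-M_\Gamma$. This function is not $\mu_C$-almost surely zero, and it is odd under each reflection. So $\sigma_{A,B}>0$, and the function is uncorrelated with every function of a single coordinate. Its Gaussian limit is therefore independent of $\beta$.

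Thus $Q_n/\sigma_n$ converges weakly to $G+\Xi$, where $G$ is standard normal and $\Xi$ is independent of $G$, symmetric and not almost surely zero. With $\bar\Phi$ the standard normal survival function, the limiting rejection probability is

$$
\tfrac12\,\mathbb E\big[\bar\Phi(c_a-|\Xi|)+\bar\Phi(c_a+|\Xi|)\big].
$$

Since $c_a>0$, the function $y\mapsto\bar\Phi(c_a-y)+\bar\Phi(c_a+y)$ is strictly increasing on $[0,\infty)$. So the limit exceeds $\bar\Phi(c_a)=a$. ∎
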